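\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theor}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{defin}{Definition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathcal S^{p-1}}
\newcommand{\E}{{\rm E}}
\newcommand{\Prob}{{\rm P}}
\newcommand{\T}{^{\top}}
\newcommand{\oP}{o_{\rm P}}
\newcommand{\OP}{O_{\rm P}}
\newcommand{\poly}{{\rm poly}}

\begin{document}

\title{Testing for the direction of a weak signal of unknown shape:\\
Global optimality and adaptation near uniformity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider tests for the location of a rotationally symmetric distribution that approaches the uniform distribution on the sphere at an arbitrary rate $\eta_n$. Paindaveine and Verdebout (2017) derived the limiting experiments for signals of asymptotically linear shape, and left open the construction of globally optimal tests at the critical rate $\eta_n\sim n^{-1/2}$. We solve this problem and extend their theorem to general shapes. For specified signal strength, we find the unique maximin test against every angular separation. The same construction is exactly maximin in the Fisher--von Mises--Langevin model, for every sample size, dimension and concentration. For unspecified strength, we show that the Watson test is globally optimal at the critical rate. At slower rates and for non-linear shapes, however, its efficiency can be arbitrarily small. We construct a test of exact size that attains the maximin bound for every regular shape and every rate with $\sqrt n\eta_n\to\infty$, without knowing either. Uniformly over all locations and all densities within given positive bounds, its asymptotic power is at least that of the Watson test minus a prescribed $\varepsilon>0$. No test has these properties with $\varepsilon=0$.
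\end{abstract}

\noindent{\it MSC:} Primary 62G10, 62G20; secondary 62C20, 62H11.

\noindent{\it Keywords:} Adaptive tests, contiguity, directional statistics, limiting experiments, maximin tests, weak identification.

\section{Introduction}

Directional data are observations on the unit sphere $\Sp$ of $\R^p$, $p\ge2$. They are often modelled by a distribution that is rotationally symmetric about a location $\theta\in\Sp$, and a basic problem is to test $\mathcal H_0:\theta=\theta_0$. This problem is delicate when the distribution is close to uniform, since $\theta$ is not identified at uniformity. Arrival directions of cosmic rays are a standard example.

Paindaveine and Verdebout \cite{PV17} studied this situation for densities proportional to $f(\kappa_nx\T\theta)$. There, $f$ is fixed, increasing and twice differentiable at zero, and $\kappa_n\sim\sqrt p\,\eta_n\xi$ with $\eta_n\to0$ and $\xi>0$. Their main result (Theorem~5.1; we use the numbering of the arXiv version) is a local asymptotic normality (LAN) property whose form depends on $\eta_n$. \emph{Beyond contiguity} ($\sqrt n\eta_n\to\infty$), it shows that the Watson test \cite{Wat} is locally asymptotically maximin at every $f$. \emph{Under contiguity} ($\sqrt n\eta_n\to1$), the limiting experiment consists of one observation
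\begin{equation}\label{gauss}
Z\sim\mathcal N_p(\xi\theta,I_p),\qquad\theta\in\Sp .
\end{equation}
They point out that no globally optimal test is known for this curved experiment, whatever the optimality concept. \emph{Under strict contiguity} ($\sqrt n\eta_n\to0$), no test has non-trivial power.

Later work treated high dimensions \cite{PV20a}, with optimality results in the Fisher--von Mises--Langevin (FvML) model, and high concentration \cite{PV20b}. For a fixed distribution, LAN was obtained in \cite{LSTV}, and the rank tests of \cite{PV15} are optimal at a density chosen in advance. In the FvML model with known concentration, exact tests that are \emph{locally} optimal were derived in \cite{SJ}.

Two questions remain. (i) Which tests are globally optimal under contiguity? (ii) What happens for weak signals of other shapes? The function $f$ plays no role in the limits of \cite{PV17} because $t\mapsto f(\kappa_nt)$ is asymptotically linear. But a signal may also be weak because a small fraction $\eta_n$ of the observations comes from a source with a fixed density $g_{\rm s}$, the rest being uniform background. The resulting density,
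\begin{equation}\label{mix}
x\mapsto 1-\eta_n+\eta_n\,g_{\rm s}(x\T\theta),
\end{equation}
is in general not covered by their LAN theorem.

We answer both questions. We first extend the LAN theorem to signals with a general limiting shape. We then solve (i). For specified $\xi$ and every $\delta\in(0,\pi]$, we give the unique maximin test against all locations at angle at least $\delta$ from $\theta_0$. This result also holds exactly for FvML samples of any size. It turns out that both tests considered in \cite{PV17} for the experiment (\ref{gauss}) are inadmissible when $\xi$ is specified, and that the local optimality claimed there for the Watson test needs correction. When $\xi$ is unspecified, in contrast, the Watson test is globally optimal. As for (ii), the Watson test is no longer optimal beyond contiguity once the shape is non-linear. We construct a test that is optimal for all regular shapes, however slowly $\sqrt n\eta_n$ diverges, and that asymptotically loses at most a prescribed $\varepsilon$ to the Watson test in any regime. We also prove that some loss is unavoidable.

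Several of our tools come from elsewhere. Least favourable priors and similar tests are treated in \cite{LR}, and the reflection argument we use is that of polarization \cite{BT}. Adaptation to an unknown score goes back to \cite{Sto,Bic}; for the shift of a symmetric signal in white noise, the Gaussian analogue of our case $p=2$, see \cite{DGT} and the references therein. Our score estimator is of the type introduced in \cite{Cox,Hyv}. Conditional critical values, power envelopes for invariant similar tests and rules that switch on the estimated strength of identification are familiar in econometrics \cite{Mor,AMS,AC}. Finally, a related manuscript on location for noisy directional data and the value of hyperspherical a priori information is cited in \cite{BP}; we have not been able to consult it.

The paper is organized as follows. Section~\ref{secmodel} defines the sequences of distributions we consider, and Section~\ref{seclan} gives their limiting experiments. Section~\ref{secglobal} deals with global optimality under contiguity and Section~\ref{secadapt} with the adaptive test. Section~\ref{secsum} is a summary. All proofs are in the appendix.

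\section{Rotational symmetry and profiles of weak signals}\label{secmodel}

Throughout, $p\ge2$ and $\alpha\in(0,1)$ are fixed, and $q:=p-1$. Let $\sigma$ be the uniform probability measure on $\Sp$. Its image under $x\mapsto x\T\theta$ is $d\sigma_1(t)=c_p(1-t^2)^{(p-3)/2}dt$, and $\langle\cdot,\cdot\rangle$ denotes the inner product of $L^2(\sigma_1)$. For a probability density $g$ with respect to $\sigma_1$, let $\Prob^{(n)}_{\theta,g}$ be the hypothesis that $X_1,\dots,X_n$ are independent with $\sigma$-density $g(x\T\theta)$. The corresponding expectation is $\E_{\theta,g}$. For $g\equiv1$ we write $\Prob^{(n)}_0$ and $\E_0$. For $C>1$, let $\mathcal G_C$ be the set of densities with $1/C\le g\le C$.

Put
\[
\Pi:=I_p-\theta_0\theta_0\T,\qquad u_i:=X_i\T\theta_0,\qquad Z_n:=\sqrt{p/n}\,\sum_{i=1}^nX_i,\qquad U_n:=\theta_0\T Z_n .
\]
The Watson test $\phi_n^W$ rejects $\mathcal H_0$ when
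\[
W_n:=\frac{q\,\|\sum_i\Pi X_i\|^2}{\sum_i(1-u_i^2)}>\chi^2_{q,1-\alpha}.
\]
We write $\beta(\mu):=\Prob[\chi^2_q(\mu)>\chi^2_{q,1-\alpha}]$ for the power of the chi-square test at non-centrality $\mu$, with $\beta(\infty):=1$.

Let $P_0=1$, $P_1(t)=\sqrt p\,t$, $P_2,\dots$ be the orthonormal (Gegenbauer) polynomials of $L^2(\sigma_1)$, with $P_k(1)>0$. With $\lambda_k:=k(k+p-2)$, the polynomials $Q_k:=P_k'/\sqrt{\lambda_k}$, $k\ge1$, form an orthonormal basis of $L^2((1-t^2)d\sigma_1)$. The Sobolev space $H^1$ consists of the $b\in L^2(\sigma_1)$ that are locally absolutely continuous on $(-1,1)$ and satisfy
\[
D(b):=\int(1-t^2)\,b'(t)^2\,d\sigma_1(t)<\infty .
\]
Equivalently, $\sum_k\lambda_k\langle b,P_k\rangle^2<\infty$, and then $b'=\sum_k\sqrt{\lambda_k}\langle b,P_k\rangle Q_k$.

\begin{defin}\label{defprofile}
Let $\eta_n\equiv1$, or let $\eta_n>0$ tend to zero. A sequence of densities $(g_n)$ has \emph{rate} $\eta_n$ and \emph{profile} $h$ if
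\[
h_n:=(g_n-1)/\eta_n\to h\ \text{ in }L^2(\sigma_1)\qquad\text{and}\qquad\xi:=\langle h,P_1\rangle>0 .
\]
The sequence is \emph{bounded} if, for some $C$, $g_n\in\mathcal G_C$ for all large $n$. It is \emph{regular} if it is bounded, $h$ and (for large $n$) $h_n$ belong to $H^1$, and $D(h_n-h)\to0$.
\end{defin}

The number $\xi$ is the locality parameter of \cite{PV17}. In the model of their LAN theorem, $g_n(t)\propto f(\kappa_nt)$ with $f(0)=f'(0)=1$, and $f'$ exists near zero and is continuous at zero. Hence $h_n\to\xi P_1$ and $h_n'\to\xi\sqrt p$ uniformly. These sequences are therefore all regular, with the \emph{linear profile} $h=\xi P_1$. The mixture (\ref{mix}) has profile $g_{\rm s}-1$ whenever $\langle g_{\rm s},P_1\rangle>0$.

For a bounded sequence, let $g_*$ be the limit of $g_n$, so that $g_*=1$ if $\eta_n\to0$ and $g_*=1+h$ if $\eta_n\equiv1$. Define
\begin{equation}\label{J}
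J:=\int(1-t^2)\,\frac{h'(t)^2}{g_*(t)}\,d\sigma_1(t)\quad\text{if }h\in H^1,\qquad J:=\infty\quad\text{otherwise}.
\end{equation}

\section{Limiting experiments}\label{seclan}

The following result extends Theorem~5.1 of \cite{PV17} to general profiles. It requires no monotonicity, and Parts (ii)--(iii) require no smoothness.

\begin{Theor}\label{thLAN}
Let $(g_n)$ have rate $\eta_n$ and profile $h$.

(i) Assume that $\sqrt n\eta_n\to\infty$ and that $(g_n)$ is regular. Fix $\theta\in\Sp$, and let $\nu_n:=1/(\sqrt n\eta_n)$,
\[
\Delta_n:=\frac1{\sqrt n}\sum_{i=1}^n\frac{h'}{g_*}(X_i\T\theta)\,(I_p-\theta\theta\T)X_i\qquad\text{and}\qquad\Gamma:=\frac Jq\,(I_p-\theta\theta\T).
\]
Then, for any bounded sequence $(\tau_n)$ with $\theta+\nu_n\tau_n\in\Sp$, we have under $\Prob^{(n)}_{\theta,g_n}$
\[
\log\frac{d\Prob^{(n)}_{\theta+\nu_n\tau_n,g_n}}{d\Prob^{(n)}_{\theta,g_n}}=\tau_n\T\Delta_n-\frac12\tau_n\T\Gamma\tau_n+\oP(1)\qquad\text{and}\qquad\Delta_n\stackrel{\mathcal D}{\to}\mathcal N_p(0,\Gamma).
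\]

(ii) If $\sqrt n\eta_n\to1$, then, for any sequence $(\theta_n)$ in $\Sp$, we have under $\Prob_0^{(n)}$
\[
\log\frac{d\Prob^{(n)}_{\theta_n,g_n}}{d\Prob^{(n)}_0}=\frac1{\sqrt n}\sum_{i=1}^nh(X_i\T\theta_n)-\frac12\langle h,h\rangle+\oP(1).
\]

(iii) If $\sqrt n\eta_n\to0$, then the total variation distance between $\Prob^{(n)}_{\theta,g_n}$ and $\Prob^{(n)}_0$ tends to zero, uniformly in $\theta$.
\end{Theor}

By (ii) and the central limit theorem, the limiting experiment under contiguity is that of observing $x\mapsto h(x\T\theta)$ in Gaussian white noise on $(\Sp,\sigma)$. For a linear profile, the expansion reads $\xi\theta_n\T Z_n-\xi^2/2+\oP(1)$, and this experiment reduces to (\ref{gauss}). Likewise, for a linear profile and $\eta_n\to0$, Part (i) gives $\Delta_n=\xi(I_p-\theta\theta\T)Z_n$ and $J=q\xi^2$, as in \cite{PV17}. For a general profile and $\eta_n\to0$,
\[
J=q\xi^2+\sum_{k\ge2}\lambda_k\langle h,P_k\rangle^2,
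\]
and the Watson test exploits only the first term.

\section{Global optimality under contiguity}\label{secglobal}

Let $\omega(\theta):=\arccos(\theta\T\theta_0)$. For $\delta\in(0,\pi]$, consider the problem
\begin{equation}\label{prob}
\mathcal H_0:\theta=\theta_0\qquad\text{against}\qquad\mathcal H_1:\omega(\theta)\ge\delta .
\end{equation}
A level-$\alpha$ test is \emph{maximin} if it maximizes the minimal power over $\mathcal H_1$. Let $\pi_\delta$ be the uniform distribution on the parallel $\mathcal C_\delta:=\{\theta:\omega(\theta)=\delta\}$. Let $\Lambda(s):=\E[e^{sY}]$, where $Y$ is a coordinate of a uniform random unit vector of $\R^q$. Thus $\Lambda=\cosh$ for $p=2$, and $\Lambda$ is the modified Bessel function $I_0$ for $p=3$. For $\kappa>0$, put
\begin{equation}\label{L}
L_{\kappa,\delta}(z):=\int e^{\kappa(\theta-\theta_0)\T z}\,d\pi_\delta(\theta)=e^{-\kappa(1-\cos\delta)\theta_0\T z}\,\Lambda(\kappa\sin\delta\,\|\Pi z\|).
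\end{equation}

\begin{Theor}\label{thmaximin}
Fix $\kappa>0$ and $\delta\in(0,\pi]$. Suppose that one observes either

(a) $Z\sim\mathcal N_p(\kappa\theta,I_p)$, or

(b) a random sample $X_1,\dots,X_n$, $n\ge1$, from the FvML density proportional to $e^{\kappa x\T\theta}$, in which case $Z:=\sum_iX_i$.

\noindent Let $\psi_{\kappa,\delta}$ reject when $L_{\kappa,\delta}(Z)$ exceeds its upper $\alpha$-quantile under $\theta_0$. Then, up to null sets, $\psi_{\kappa,\delta}$ is the unique maximin level-$\alpha$ test for (\ref{prob}). Its minimal power is attained on $\mathcal C_\delta$.
\end{Theor}

The point to be proved is that $\pi_\delta$ is least favourable. The usual monotone likelihood ratio argument is not available. Indeed, on a sphere $\|z\|=r$, the function (\ref{L}) need not be monotone in the angle between $z$ and $\theta_0$, and the rejection region can be a band that excludes both poles.

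Denote by $B(\xi,\delta)$ the maximin power in case (a) with $\kappa=\xi$. Two tests are considered in \cite{PV17} for this experiment. The first is the limiting Watson test $\psi^W$, which rejects when $\|\Pi Z\|^2>\chi^2_{q,1-\alpha}$ and has power $\beta(\xi^2\sin^2\delta)$ on $\mathcal C_\delta$. The second is an oracle test, which rejects when $\|Z-\xi\theta_0\|^2>\chi^2_{p,1-\alpha}$ and whose optimality was left undecided.

\begin{Theor}\label{thinad}
Consider the experiment (\ref{gauss}) with specified $\xi>0$.

(i) We have $B(\xi,\delta)>\beta(\xi^2\sin^2\delta)$ for all $\delta\in(0,\pi]$, and
\[
\lim_{\delta\to0}\frac{B(\xi,\delta)-\alpha}{\beta(\xi^2\sin^2\delta)-\alpha}>1 .
\]

(ii) For each of $\psi^W$ and the oracle test, there is a level-$\alpha$ test with strictly larger power at every $\theta\ne\theta_0$.
\end{Theor}

Part (i) corrects the statement, made without proof in Section~5 of \cite{PV17}, that $\psi^W$ is locally maximin for specified $\xi$. The shift in the mean of $\theta_0\T Z$ is only of order $\delta^2$, but so is the gain in power obtained from $\Pi Z$, and the locally best statistic combines the two. A similar combination arises in high dimensions in \cite{PV20a}, where the Watson test regains optimality once the concentration is unspecified. The next result transfers Theorem~\ref{thmaximin} to the sequence of experiments and shows that the latter phenomenon holds globally in fixed dimension.

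\begin{Theor}\label{thcont}
Let $\sqrt n\eta_n\to1$. For each $\xi>0$, let $(g_n^\xi)$ have rate $\eta_n$ and profile $\xi P_1$, and write $\E_{\theta,\xi}$ for $\E_{\theta,g_n^\xi}$. Let $(\phi_n)$ be a sequence of tests.

(i) Fix $\xi>0$ and $\delta\in(0,\pi]$. If $\limsup_n\E_{\theta_0,\xi}[\phi_n]\le\alpha$, then
\[
\limsup_{n\to\infty}\ \inf_{\omega(\theta)\ge\delta}\E_{\theta,\xi}[\phi_n]\le B(\xi,\delta).
\]
The test $\psi_{\xi,\delta}(Z_n)$, with the critical value of Theorem~\ref{thmaximin}(a), has asymptotic size $\alpha$, and its minimal power converges to $B(\xi,\delta)$.

(ii) If $\limsup_n\E_{\theta_0,\xi}[\phi_n]\le\alpha$ for all $\xi>0$, then, for all $\xi>0$ and $\delta\in(0,\pi/2]$,
\begin{equation}\label{env}
\limsup_{n\to\infty}\int\E_{\theta,\xi}[\phi_n]\,d\pi_\delta(\theta)\le\beta(\xi^2\sin^2\delta).
\end{equation}
If $\E_{\theta_0,\xi}[\phi_n]\to\alpha$ for all $\xi>0$, then (\ref{env}) holds for all $\delta\in(0,\pi]$. The power of $\phi_n^W$ converges to $\beta(\xi^2\sin^2\omega(\theta))$, uniformly in $\theta$.

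(iii) Under the first assumption of (ii), suppose that the integral in (\ref{env}) converges to the bound for one pair $(\xi,\delta)$ with $\delta\le\pi/2$. Then $\E_0|\phi_n-\phi_n^W|\to0$.
\end{Theor}

This theorem applies to the model of \cite{PV17} for every $f$. A test that is invariant under the orthogonal maps fixing $\theta_0$ has constant power on each $\mathcal C_\delta$. For unspecified $\xi$, the Watson test is therefore asymptotically uniformly most powerful invariant against the whole hemisphere $\theta\T\theta_0\ge0$. Among asymptotically similar tests, it is so against the whole sphere. By (iii), it is essentially the only test with these properties.

\section{Adaptive optimality beyond contiguity}\label{secadapt}

Theorem~\ref{thLAN}(i) suggests weighting $\Pi X_i$ by an estimate of $g_n'/g_n$ at $u_i$. For $K\ge1$, consider the $p\times K$ matrix
\[
V(x):=\big(Q_1(x\T\theta_0)\,\Pi x,\ \dots,\ Q_K(x\T\theta_0)\,\Pi x\big),
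\]
which satisfies $\int V\T V\,d\sigma=I_K$. With $M^-$ denoting the Moore--Penrose inverse of $M$, let
\[
\hat M:=\frac1n\sum_{i=1}^nV(X_i)\T V(X_i),\qquad\hat m:=\Big(\frac{\sqrt{\lambda_k}}n\sum_{i=1}^nP_k(u_i)\Big)_{k\le K},\qquad\hat\gamma:=\hat M^-\hat m .
\]
Then $\hat w:=\sum_k\hat\gamma_kQ_k$ is the score matching estimate of $g_n'/g_n$. It depends on $u_1,\dots,u_n$ only. Define, with $0/0:=0$,
\[
T_{n,K}:=\frac{q\,\|\sum_i\hat w(u_i)\,\Pi X_i\|^2}{\sum_i\hat w(u_i)^2(1-u_i^2)} .
\]
Note that $T_{n,1}=W_n$ whenever $U_n\ne0$.

The number of coefficients that can be estimated depends on the unknown quantity $\sqrt n\eta_n$, so we select $K$ from $U_n$. For a threshold $A\ge1$, let
\begin{equation}\label{TA}
T_n^A:=\begin{cases}W_n&\text{if }|U_n|\le A,\\[1mm]
\max\big\{T_{n,\hat K},\ W_n/|U_n|\big\},\quad\hat K:=\lceil\log|U_n|\rceil,&\text{if }|U_n|>A.\end{cases}
\end{equation}
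The term $W_n/|U_n|$ protects against distant alternatives, under which the score is estimated about the wrong axis.

Write $X_i=u_i\theta_0+(1-u_i^2)^{1/2}S_i$, where $S_i$ is a unit vector orthogonal to $\theta_0$. Keep the $u_i$ fixed, and replace the $S_i$ by independent uniform unit vectors orthogonal to $\theta_0$. Let $\hat c_n$ be the $(1-\alpha)$-quantile of the resulting distribution of $T_n^A$. The test $\phi_n^A$ rejects when $T_n^A>\hat c_n$. It randomizes when $T_n^A=\hat c_n$, so that its rejection probability under this distribution is $\alpha$.

\begin{Theor}\label{thadapt}
(i) For all $n$ and $A\ge1$, the test $\phi_n^A$ has size exactly $\alpha$ under every distribution that is rotationally symmetric about $\theta_0$.

(ii) Let $(g_n)$ be a bounded sequence with rate $\eta_n$ and profile $h$, where $\sqrt n\eta_n\to\infty$. Let $\nu_n:=1/(\sqrt n\eta_n)$ and $1\le A_n=o(\sqrt n\eta_n)$; in particular, $A_n$ may be constant. Then, for every $r>0$,
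\[
\liminf_{n\to\infty}\ \inf_{\|\Pi\theta\|\ge r\nu_n}\E_{\theta,g_n}[\phi_n^{A_n}]\ge\beta(Jr^2/q).
\]
If $(g_n)$ is regular, then every sequence of tests with $\limsup_n\E_{\theta_0,g_n}[\phi_n]\le\alpha$ satisfies
\[
\limsup_{n\to\infty}\ \inf_{\|\Pi\theta\|\ge r\nu_n}\E_{\theta,g_n}[\phi_n]\le\beta(Jr^2/q).
\]

(iii) For all $C>1$ and $\varepsilon>0$, there is $A_0$ such that, for every $A\ge A_0$,
\begin{equation}\label{dom}
\liminf_{n\to\infty}\ \inf_{g\in\mathcal G_C}\ \inf_{\theta\in\Sp}\big(\E_{\theta,g}[\phi_n^A]-\E_{\theta,g}[\phi_n^W]\big)\ge-\varepsilon .
\end{equation}
If $A=A_n\to\infty$, then (\ref{dom}) holds with $\varepsilon=0$ for every $C$.
\end{Theor}

For fixed $A$, a single test thus does as well as the maximin test that knows $g_n$. This holds for every regular sequence, at every rate beyond contiguity as well as away from uniformity. In comparison, on the boundary $\|\Pi\theta\|=r\nu_n$, the Watson test has limiting power $\beta(\xi^2r^2)$ when $\eta_n\to0$ (\cite[Theorem~4.1]{PV17}, or Lemma~\ref{lemkey} below). Its asymptotic relative efficiency is then
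\[
\frac{q\xi^2}{J}=\frac{\lambda_1\langle h,P_1\rangle^2}{\sum_{k\ge1}\lambda_k\langle h,P_k\rangle^2},
\]
which equals one only for linear profiles. For instance, take the mixture (\ref{mix}) on $\mathcal S^2$ with an FvML source of concentration $\kappa$. Then
\[
q\xi^2=6\Big(\coth\kappa-\frac1\kappa\Big)^2\qquad\text{and}\qquad J=\frac{\kappa(2\kappa\cosh2\kappa-\sinh2\kappa)}{4\sinh^2\kappa}.
\]
The efficiency is about $0.05$ for $\kappa=10$, and it is equivalent to $6/\kappa^2$ as $\kappa\to\infty$. For a source that is uniform on a cap, $J=\infty$. The power of $\phi_n^A$ then tends to one for every $r>0$, so that the Watson test is not even rate-optimal.

Theorem~\ref{thadapt} leaves a choice. A fixed $A$ gives optimality at all rates beyond contiguity, with a possible loss $\varepsilon$ elsewhere. A diverging $A_n$ removes this loss, but guarantees optimality only when $\sqrt n\eta_n/A_n\to\infty$. No test avoids this choice.

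\begin{Theor}\label{thimposs}
Let $(\phi_n)$ satisfy the assumptions of Theorem~\ref{thcont}(iii). Then there is a sequence $\eta_n^*\to0$, with $\sqrt n\eta_n^*\to\infty$, such that
\[
\sup_{\theta\in\Sp}\E_{\theta,g_n}|\phi_n-\phi_n^W|\to0
\]
for every sequence $(g_n)$ with rate $\eta_n^*$, whatever its profile.
\end{Theor}

A test that has asymptotic level $\alpha$ under the null hypotheses of Theorem~\ref{thcont}, with $g_n^\xi=1+\xi P_1/\sqrt n$, and that satisfies (\ref{dom}) with $\varepsilon=0$ meets these assumptions. At the rate $\eta_n^*$, it therefore misses the bound of Theorem~\ref{thadapt}(ii) for every regular sequence with a non-linear profile.

\section{Summary}\label{secsum}

The limiting experiments for spherical location near uniformity depend on the profile of the signal as well as on its rate. Under contiguity and for linear profiles, which cover the model of the LAN theorem in \cite{PV17}, globally optimal tests are explicit. They are the maximin tests $\psi_{\xi,\delta}$ when the strength is specified, and the Watson test when it is not. Beyond contiguity, not knowing the profile or the rate costs nothing to first order, and the exact test $\phi_n^A$ attains the maximin bound. The two kinds of optimality can be combined up to any $\varepsilon>0$, but not exactly. We have not determined optimal tests for a given non-linear profile under contiguity.

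\appendix
\section{Proofs}

We often use the fact that it suffices to prove a limit statement along a suitable subsequence of an arbitrary subsequence. The first lemma is a standard likelihood expansion; compare \cite[Chapter~7]{vdV}.

\begin{Lem}\label{lemexp}
Let $X_1,\dots,X_n$ be independent with $\sigma$-density $f_n\le C$, where $f_n\to f_*$ in $\sigma$-probability. Let $r_n\ge-1$ satisfy $\int r_nf_n\,d\sigma=0$ and $\sqrt n\,r_n\to s$ in $L^2(\sigma)$. Then
\[
\sum_{i=1}^n\log(1+r_n(X_i))=\frac1{\sqrt n}\sum_{i=1}^n\big(s(X_i)-\E[s(X_i)]\big)-\frac12\int s^2f_*\,d\sigma+\oP(1).
\]
\end{Lem}

\begin{proof}
The variables $nr_n^2(X_1)$ are uniformly integrable and their means converge to $\int s^2f_*\,d\sigma$. Hence $\max_i|r_n(X_i)|=\oP(1)$ and $\sum_ir_n^2(X_i)=\int s^2f_*\,d\sigma+\oP(1)$. The difference between $\sum_ir_n(X_i)$ and the normalized sum on the right has mean zero and variance at most $C\int(\sqrt nr_n-s)^2d\sigma\to0$. A second-order expansion of the logarithm concludes the proof.
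\end{proof}

\begin{proof}[Proof of Theorem~\ref{thLAN}]
(i) We may assume that $\tau_n\to\tau$, and then $\tau\T\theta=0$. Put $\theta_n:=\theta+\nu_n\tau_n$, and write $b_\theta(x):=b(x\T\theta)$. For $b\in H^1$ and $e\perp\theta$,
\begin{equation}\label{grad}
\int\big(b'(x\T\theta)\,e\T x\big)^2d\sigma(x)=\|e\|^2D(b)/q .
\end{equation}
Integration along a geodesic gives, first for polynomials and then by density for all $b\in H^1$,
\begin{equation}\label{lip}
\|b_{\theta_n}-b_\theta\|_{L^2(\sigma)}\le\arccos(\theta_n\T\theta)\,(D(b)/q)^{1/2}.
\end{equation}
If $b$ is a polynomial, then $\nu_n^{-1}(b_{\theta_n}-b_\theta)(x)\to b'(x\T\theta)\tau\T x$ uniformly in $x$. Applying (\ref{lip}) to $h_n-b$ and (\ref{grad}) to $h-b$, we get
\[
\limsup_n\big\|\nu_n^{-1}\{(h_n)_{\theta_n}-(h_n)_\theta\}-h'(x\T\theta)\,\tau\T x\big\|_{L^2(\sigma)}\le2\|\tau\|\,(D(h-b)/q)^{1/2}.
\]
The right-hand side can be made arbitrarily small. Since $1/g_n\to1/g_*$ boundedly and in probability, the function $r_n:=(g_n)_{\theta_n}/(g_n)_\theta-1$ satisfies
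\[
\sqrt n\,r_n=\frac{(h_n)_{\theta_n}-(h_n)_\theta}{\nu_n\,(g_n)_\theta}\ \to\ s(x):=\frac{h'}{g_*}(x\T\theta)\,\tau\T x\qquad\text{in }L^2(\sigma).
\]
By rotational symmetry, $\E[s(X_1)]=0$ and $\int s^2(g_*)_\theta\,d\sigma=\tau\T\Gamma\tau$. For the same reason, $\Delta_n$ is centred and its covariance matrix tends to $\Gamma$. The Lindeberg condition holds because $g_n\le C$, so $\Delta_n$ is asymptotically normal. Lemma~\ref{lemexp} now gives the expansion.

(ii) We may assume that $\theta_n\to\theta$. Rotations act continuously on $L^2(\sigma)$, so $h_{\theta_n}$ and $\sqrt n\eta_n(h_n)_{\theta_n}$ both converge to $h_\theta$. All these functions have mean zero. Apply Lemma~\ref{lemexp} with $f_n\equiv1$ and $r_n=\eta_n(h_n)_{\theta_n}$, and note that $n^{-1/2}\sum_i(h_{\theta_n}-h_\theta)(X_i)=\oP(1)$.

(iii) For any rate and any $\theta$,
\begin{equation}\label{second}
\E_0\Big[\big(d\Prob^{(n)}_{\theta,g_n}/d\Prob^{(n)}_0\big)^2\Big]=\big(1+\eta_n^2\langle h_n,h_n\rangle\big)^n\le\exp\big(n\eta_n^2\langle h_n,h_n\rangle\big).
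\end{equation}
If $\sqrt n\eta_n\to0$, the variance of the likelihood ratio thus tends to zero, uniformly in $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmaximin}]
In both models, the likelihood ratio of $\theta$ to $\theta_0$ is $e^{\kappa(\theta-\theta_0)\T Z}$. Moreover, $Z\ne0$ almost surely, and the law of $\|Z\|$ does not depend on $\theta$. Given $\|Z\|=r$, the vector $Z/r$ has $\sigma$-density proportional to $e^{sx\T\theta}$, where $s:=\kappa r$.

The product formula for Bessel functions gives $\Lambda(y)=\prod_k(1+y^2/j_k^2)$, where the $j_k$ are the positive zeros of the Bessel function of the first kind of order $q/2-1$. Hence $L_{\kappa,\delta}(rx)=\ell(x\T\theta_0)$ for $x\in\Sp$, with
\[
\log\ell(t)=-s(1-\cos\delta)\,t+\sum_k\log\Big(1+\frac{s^2\sin^2\delta\,(1-t^2)}{j_k^2}\Big).
\]
This function is strictly concave on $[-1,1]$ if $\delta<\pi$, and it is linear and strictly decreasing if $\delta=\pi$. In particular, $L_{\kappa,\delta}(Z)$ has a continuous distribution. By the Neyman--Pearson lemma, $\psi_{\kappa,\delta}$ is the essentially unique level-$\alpha$ test that maximizes the $\pi_\delta$-average power. Its power is constant on $\mathcal C_\delta$. The theorem, including uniqueness, follows if we show that its power is no smaller at any angle $\omega\ge\delta$.

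We prove this conditionally on $\|Z\|=r$. The conditional rejection region is $R=\{x\in\Sp:x\T\theta_0\in I\}$, where $I$ is an interval, which we may assume non-empty. Let $t_1\le t_2$ be its endpoints. Since $\ell(-t)\ge\ell(t)$ for $t\ge0$, we have $t_1+t_2\le0$, and so $|t_2|\le|t_1|$. Fix a unit vector $e\perp\theta_0$ and put $\vartheta(\omega):=\cos\omega\,\theta_0+\sin\omega\,e$. Up to a constant factor, the conditional power at angle $\omega$ is
\[
b(\omega):=\int_R\exp\big(s\,x\T\vartheta(\omega)\big)\,d\sigma(x).
\]

\emph{Step 1: $b$ is non-decreasing on $[0,\pi/2]$.} Write $x_1:=x\T\theta_0$ and $x_2:=x\T e$. On the function $\exp(sx\T\vartheta(\omega))$, the derivative $\partial_\omega$ acts as $x_2\partial_{x_1}-x_1\partial_{x_2}$. This operator generates rotations, hence is skew-symmetric in $L^2(\sigma)$. For a smooth function $w$, it follows that
\[
\frac d{d\omega}\int w(x_1)\exp(sx\T\vartheta(\omega))\,d\sigma=-\int w'(x_1)\,x_2\exp(sx\T\vartheta(\omega))\,d\sigma=-\int_{-1}^1w'(t)F_\omega(t)\,dt,
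\]
where
\[
F_\omega(t):=c_p(1-t^2)^{(p-2)/2}\exp(st\cos\omega)\,\Lambda'\big(s\sqrt{1-t^2}\,\sin\omega\big).
\]
The function $F_\omega(t)$ is jointly continuous and vanishes at $t=\pm1$. Integrate in $\omega$ and let $w$ run through mollifications of the indicator of $I$. This yields $b'(\omega)=F_\omega(t_2)-F_\omega(t_1)$. Now $\Lambda'$ is non-negative and increasing on $[0,\infty)$, $1-t_2^2\ge1-t_1^2$ and $t_2\ge t_1$. Therefore $b'(\omega)\ge0$ on $[0,\pi/2]$.

\emph{Step 2: a reflection inequality.} Let $0\le\omega_1<\omega_2\le\pi$ and $v:=\vartheta(\omega_1)-\vartheta(\omega_2)$. We claim that $b(\omega_2)\ge b(\omega_1)$ whenever
\begin{equation}\label{cone}
v\T(\theta-\theta_0)\le0\qquad\text{for all }\theta\in\mathcal C_\delta .
\end{equation}
The reflection $x^*:=x-2(v\T x)v/\|v\|^2$ exchanges $\vartheta(\omega_1)$ and $\vartheta(\omega_2)$. Thus
\[
b(\omega_2)-b(\omega_1)=\int_{v\T x<0}\big\{\exp(sx\T\vartheta(\omega_2))-\exp(sx\T\vartheta(\omega_1))\big\}\big\{1_R(x)-1_R(x^*)\big\}\,d\sigma(x).
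\]
The first factor is positive. If $v\T x<0$, then $x^*-x$ is a positive multiple of $v$, so (\ref{cone}) and the integral in (\ref{L}) give $L_{\kappa,\delta}(rx^*)\le L_{\kappa,\delta}(rx)$. The second factor is therefore non-negative, which proves the claim.

\emph{Step 3: conclusion.} Let $\delta<\omega\le\pi$. If $\omega\le\pi/2$, then $b(\omega)\ge b(\delta)$ by Step~1.

If $\pi/2<\omega\le\pi-\delta$, take $(\omega_1,\omega_2)=(\pi-\omega,\omega)$. Then $v$ is a positive multiple of $\theta_0$, so (\ref{cone}) holds. Steps 2 and 1 give $b(\omega)\ge b(\pi-\omega)\ge b(\delta)$.

In the remaining case, $\omega>\max(\delta,\pi-\delta)$. Take $(\omega_1,\omega_2)=(\delta,\omega)$. Then $v\T e=\sin\delta-\sin\omega\ge0$, so the left-hand side of (\ref{cone}) is largest at $\theta=\vartheta(\delta)$. Its value there is
\[
1-\cos\delta-\cos(\omega-\delta)+\cos\omega=2\sin(\delta/2)\big\{\sin(\delta/2)-\sin(\omega-\delta/2)\big\}.
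\]
This is non-positive because $\delta/2\le\omega-\delta/2\le\pi-\delta/2$. Step~2 gives $b(\omega)\ge b(\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thinad}]
(i) For fixed $\Pi z$, the function $L_{\xi,\delta}(z)$ decreases from $\infty$ to $0$ in $\theta_0\T z$. So $\psi_{\xi,\delta}$ and $\psi^W$ differ on a set of positive measure, and uniqueness in the Neyman--Pearson lemma gives the strict inequality.

Since $\Lambda(y)=1+y^2/(2q)+O(y^4)$, we have
\[
L_{\xi,\delta}(Z)=1+\frac{\delta^2}2Y+o(\delta^2),\qquad Y:=\frac{\xi^2}q\|\Pi Z\|^2-\xi\,\theta_0\T Z .
\]
This holds in $L^1$ under the null, because the third derivative in $\delta$ is bounded by a polynomial in $\|Z\|$ times $e^{2\xi\|Z\|}$. Uniformly over tests $\psi$ of size $\alpha$, the $\pi_\delta$-average power is therefore $\alpha+\delta^2\E_{\theta_0}[\psi Y]/2+o(\delta^2)$. The limit in the statement thus equals $\max_\psi\E_{\theta_0}[\psi Y]/\E_{\theta_0}[\psi^WY]$. The denominator is $\xi^2\E_{\theta_0}[\psi^W(\|\Pi Z\|^2/q-1)]>0$. The maximum is attained only by the test that rejects for large $Y$, and this test is not $\psi^W$.

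(ii) Let $\omega=\omega(\theta)$ and $d:=\xi(1-\cos\omega)\in[0,2\xi]$. The variables $N:=\theta_0\T Z-\xi\sim\mathcal N(-d,1)$ and $\|\Pi Z\|^2\sim\chi_q^2(\mu)$ are independent, and $\mu=\xi^2\sin^2\omega\le2\xi d$.

Given a value of $\|\Pi Z\|^2$ below $\chi^2_{p,1-\alpha}$, the oracle test rejects for large $|N|$. Replace it there by the test of the same conditional size that rejects for small $N$. This strictly increases the power for every $d>0$.

For $\psi^W$, let $b_\mu(a)$ be the power of the level-$a$ chi-square test based on $\|\Pi Z\|^2$. Use this test at level $\alpha+\epsilon$ if $N<0$, and at level $\alpha-\epsilon$ otherwise. The resulting test has size $\alpha$. With $\Phi$ the standard normal distribution function, its power exceeds $b_\mu(\alpha)$ by
\[
\big(\Phi(d)-\tfrac12\big)\big\{b_\mu(\alpha+\epsilon)-b_\mu(\alpha-\epsilon)\big\}+\tfrac12\big\{b_\mu(\alpha+\epsilon)+b_\mu(\alpha-\epsilon)-2b_\mu(\alpha)\big\}.
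\]
The function $b_\mu(a)$ is smooth in $(a,\mu)\in(0,1)\times[0,\xi^2]$. Its derivative in $a$ is a likelihood ratio, hence positive. Since $b_0(a)=a$, its second derivative in $a$ is $O(\mu)$, uniformly for $a$ near $\alpha$. For small $\epsilon$, the display is thus at least $c_1d\epsilon-c_2d\epsilon^2$, where $c_1,c_2>0$ do not depend on $\theta$. Taking $\epsilon<c_1/c_2$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thcont}]
Pass to a subsequence along which $(\phi_n,Z_n)$ converges in distribution under $\Prob_0^{(n)}$, say to $(\phi,Z_0)$ with $Z_0\sim\mathcal N_p(0,I_p)$. Put $\psi(z):=\E[\phi\mid Z_0=z]$ and $\Psi(y):=\E[\psi(Z_0+y)]$. The likelihood ratios are uniformly integrable by (\ref{second}). So Theorem~\ref{thLAN}(ii) gives, whenever $\theta_n\to\theta$,
\[
\E_{\theta_n,\xi}[\phi_n]\to\E\big[\phi\,e^{\xi\theta\T Z_0-\xi^2/2}\big]=\Psi(\xi\theta).
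\]
By compactness of $\Sp$, it follows that $\E_{\theta,\xi}[\phi_n]\to\Psi(\xi\theta)$ uniformly in $\theta$, for each $\xi$.

(i) The test $\psi$ has level $\alpha$ in (\ref{gauss}), so the bound follows from Theorem~\ref{thmaximin}. The function $\psi_{\xi,\delta}$ is continuous almost everywhere. For $\phi_n=\psi_{\xi,\delta}(Z_n)$, we therefore have $\psi=\psi_{\xi,\delta}$, and the bound is attained.

(ii) By continuity, $\Psi(a\theta_0)\le\alpha$ for all $a\ge0$. Under the second assumption, $\Psi(a\theta_0)=\alpha$ for all $a>0$, hence for all real $a$ by analyticity. In either case, for the stated range of $\delta$, the test $\psi$ has level $\alpha$ under $\mathcal N_p(\xi\cos\delta\,\theta_0,I_p)$. The density of $\int\mathcal N_p(\xi\theta,I_p)\,d\pi_\delta(\theta)$ with respect to this law is
\[
\exp(-\xi^2\sin^2\delta/2)\,\Lambda(\xi\sin\delta\,\|\Pi z\|).
\]
By the Neyman--Pearson lemma, $\psi^W$ is most powerful for this pair, which gives (\ref{env}). Since $W_n=\|\Pi Z_n\|^2+\oP(1)$ under $\Prob_0^{(n)}$, the limit test associated with $\phi_n^W$ is $\psi^W$.

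(iii) Here $\sin\delta>0$, so the most powerful test is unique and $\psi=\psi^W$ almost everywhere. As $\psi^W\in\{0,1\}$ and $\phi\in[0,1]$, this forces $\phi=\psi^W(Z_0)$ almost surely. Hence $\E_0|\phi_n-\psi^W(Z_n)|\to0$, and the claim follows.
\end{proof}

For Theorem~\ref{thadapt}, we use the following classical facts; see \cite{Sze,DX}. On $[-1,1]$,
\[
|P_k|\le P_k(1)\qquad\text{and}\qquad|Q_k|\le Q_k(1)=\sqrt{\lambda_k}\,P_k(1)/q,
\]
and $P_k(1)$ grows at most polynomially in $k$. Markov's inequality states that $\sup|b'|\le k^2\sup|b|$ on $[-1,1]$ for polynomials $b$ of degree at most $k$. It gives
\begin{equation}\label{markov}
\Big|\frac{P_k(\cos\omega)}{P_k(1)}-1\Big|\le k^2\omega^2,\qquad\Big|\frac{Q_k(\cos\omega)}{Q_k(1)}-1\Big|\le k^2\omega^2 .
\end{equation}
It also shows that $V$ is bounded and Lipschitz on $\Sp$ with constants $\poly(K)$. Here $\poly(K)$ stands for a bound $aK^a$, where $a$ depends only on $p$ and $C$, and matrices carry the Frobenius norm. Finally, the Funk--Hecke formula states that, for a spherical harmonic $Y$ of degree $k$,
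\begin{equation}\label{FH}
\int Y(x)\,g(x\T\theta)\,d\sigma(x)=\frac{\langle g,P_k\rangle}{P_k(1)}\,Y(\theta).
\end{equation}
It applies to $P_k(x\T\theta_0)$. It also applies to the entries of the $k$th column $V_k$ of $V$, which are multiples of tangential derivatives of $\theta\mapsto P_k(x\T\theta)$ at $\theta_0$.

In the next two lemmas, $g_n\in\mathcal G_C$, $\theta_n\in\Sp$, and probabilities are computed under $\Prob^{(n)}_{\theta_n,g_n}$. We put $\omega_n:=\omega(\theta_n)$ and $\rho_n:=\sqrt n\langle g_n,P_1\rangle$, so that $|\rho_n|\le\sqrt{np}$. Because $g_n\in\mathcal G_C$, the matrices ${\rm Cov}[Z_n]$ and $\E[\hat M]$ have their eigenvalues in $[1/C,C]$. Moreover,
\begin{equation}\label{basic}
Z_n=\rho_n\theta_n+\OP(1)\qquad\text{and}\qquad\E\|\hat M-\E[\hat M]\|^2\le\poly(K)/n .
\end{equation}

\begin{Lem}\label{lemcrit}
For any thresholds $A_n\ge1$, we have $\hat c_n\le2q/\alpha$. If $\max(A_n,|U_n|)\to\infty$ in probability, then $\hat c_n\to\chi^2_{q,1-\alpha}$ in probability.
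\end{Lem}

\begin{proof}
With the $u_i$ fixed, both $W_n$ and $T_{n,\hat K}$ have the form $q\|\sum_ib_iS_i\|^2$, with fixed weights such that $\sum_ib_i^2\in\{0,1\}$. For independent uniform $S_i$, each has mean at most $q$. So $T_n^{A_n}$ has mean at most $2q$, which gives the first claim.

Let $\bar K:=\lceil\log\sqrt{np}\rceil$, so that $\hat K\le\bar K$. By (\ref{basic}), with probability tending to one, the matrix $\hat M$ of order $\bar K$ has smallest eigenvalue at least $1/(2C)$. The same then holds for its principal submatrices. Also, $\hat m\ne0$ when $|U_n|>A_n$. On this event, the weights of $W_n$, and those of $T_{n,\hat K}$ when $|U_n|>A_n$, satisfy $\sum_ib_i^2=1$ and $\max_ib_i^2\le\poly(\bar K)/n\to0$. Indeed, in both cases $b_i^2=\|V(X_i)\gamma\|^2/(n\gamma\T\hat M\gamma)$ for some $\gamma\ne0$. By the Lindeberg theorem, the corresponding distributions converge to $\chi_q^2$. When $|U_n|>A_n$, the term $W_n/|U_n|$ has mean at most $q/\max(A_n,|U_n|)$ and is negligible. The quantiles therefore converge.
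\end{proof}

For $g\in\mathcal G_C$, let
\[
m:=\big(\sqrt{\lambda_k}\langle g,P_k\rangle\big)_{k\le K},\qquad M:=\int V(x)\T V(x)\,g(x\T\theta_0)\,d\sigma(x),
\]
and
\begin{equation}\label{IK}
\mathcal I_K(g):=m\T M^{-1}m=\max_{\gamma\in\R^K}\big(2\gamma\T m-\gamma\T M\gamma\big).
\end{equation}
The last expression shows that $\mathcal I_K(g)$ is non-decreasing in $K$. So is
\[
\mu_{n,K}:=n\,\mathcal I_K(g_n)\sin^2\omega_n/q .
\]

\begin{Lem}\label{lemkey}
Assume that $\rho_n\to\infty$ and $\omega_n\le\rho_n^{-1/3}$. Let $K=K_n\ge1$ be non-random, with $K_n=O(\log\rho_n)$. Then, for any non-random intervals $B_n$ and any random variables $c_n\to\chi^2_{q,1-\alpha}$ in probability,
\[
\Prob[U_n\in B_n,\ T_{n,K}>c_n]=\Prob[U_n\in B_n]\,\beta(\mu_{n,K})+o(1).
\]
\end{Lem}

\begin{proof}
Let $m$, $M$ and $\mathcal I:=\mathcal I_K(g_n)$ refer to $g_n$, and put $\gamma:=M^{-1}m$. The eigenvalues of $M$ lie in $[1/C,C]$. Hence $\mathcal I$, $\|m\|^2$ and $\|\gamma\|^2$ are comparable, up to factors depending on $C$ only. Note also that $\|m\|^2\ge m_1^2=q\rho_n^2/n$, and that $\poly(K)=o(\rho_n^a)$ for every $a>0$.

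\emph{Estimation of the weights.} Let $O_n$ be a plane rotation of angle $\omega_n$ with $O_n\theta_0=\theta_n$. We may write $X_1=O_nX_1^0$, where $X_1^0$ has density $g_n(x\T\theta_0)$ and $\|X_1-X_1^0\|\le\omega_n$. This gives $\|\E[\hat M]-M\|\le\poly(K)\,\omega_n$. By (\ref{basic}), $\|\hat M-M\|=\OP(\rho_n^{-1/4})$.

By (\ref{FH}), $\E[\hat m_k]=m_kP_k(\cos\omega_n)/P_k(1)$. So (\ref{markov}) yields $\|\E[\hat m]-m\|\le K^2\omega_n^2\|m\|$. In addition,
\[
\E\|\hat m-\E[\hat m]\|^2\le\frac Cn\sum_{k\le K}\lambda_k\le\poly(K)\,\frac{\|m\|^2}{\rho_n^2}.
\]
Consequently, $\hat M$ is invertible with probability tending to one, and
\begin{equation}\label{gamma}
\|\hat\gamma-\gamma\|=\OP(\rho_n^{-1/4})\sqrt{\mathcal I},\qquad\hat\gamma\T\hat M\hat\gamma=(1+\oP(1))\,\mathcal I .
\end{equation}

\emph{Expansion of the statistic.} Again by (\ref{FH}),
\[
\E[V_k(X_1)]=\frac{m_k}q\,\frac{Q_k(\cos\omega_n)}{Q_k(1)}\,\Pi\theta_n .
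\]
Since $m\T\gamma=\mathcal I$, it follows from (\ref{markov}) and (\ref{gamma}) that $\E[V(X_1)]\hat\gamma=(1+\oP(1))(\mathcal I/q)\Pi\theta_n$. The matrix $N_n:=n^{-1/2}\sum_i(V(X_i)-\E[V(X_i)])$ satisfies $\E\|N_n\|^2\le CK$. Hence $N_n(\hat\gamma-\gamma)=\oP(\sqrt{\mathcal I})$. As $T_{n,K}=q\|n^{-1/2}\sum_iV(X_i)\hat\gamma\|^2/(\hat\gamma\T\hat M\hat\gamma)$, we obtain
\begin{equation}\label{Texp}
T_{n,K}=(1+\oP(1))\,\big\|G_n+(1+\oP(1))\,d_n+\oP(1)\big\|^2,
\end{equation}
where $G_n:=\sqrt{q/\mathcal I}\,N_n\gamma$ and $d_n:=\sqrt{n\mathcal I/q}\,\Pi\theta_n$. Note that $\|d_n\|^2=\mu_{n,K}$.

\emph{Joint limit.} The pair $(U_n-\E[U_n],G_n)$ is $n^{-1/2}$ times a centred sum of independent copies of $(\sqrt p\,u_1,\sqrt{q/\mathcal I}\,V(X_1)\gamma)$. This function of $X_1$ is bounded and Lipschitz with constants $\poly(K)=o(\sqrt n)$, so the Lindeberg condition holds. Replacing $X_1$ by $X_1^0$ changes its covariance matrix by at most $\poly(K)\omega_n=o(1)$. After this replacement, rotational symmetry shows that the two components are uncorrelated and that the second has covariance $\Pi$. The variance of the first lies in $[1/C,C]$. Along a subsequence, $(U_n-\E[U_n],G_n)$ thus converges in distribution to $(U,G)$, where $U$ is a non-degenerate normal variable independent of $G\sim\mathcal N_p(0,\Pi)$.

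We may also assume that the endpoints of $B_n-\E[U_n]$ converge in $[-\infty,\infty]$, and that either $d_n$ converges or $\|d_n\|\to\infty$. In the first case, the result follows from (\ref{Texp}) and the continuous mapping theorem. In the second, $T_{n,K}\to\infty$ in probability and $\beta(\mu_{n,K})\to1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thadapt}]
Under rotational symmetry about $\theta_0$, the $S_i$ may be taken independent and uniform given the $u_i$. This proves (i).

Changing every $X_i$ into $-X_i$ multiplies $V_k(X_i)$, $\hat m_k$ and $\hat\gamma_k$ by $(-1)^k$. It therefore leaves $\phi_n^A$ and $\phi_n^W$ unchanged, so that both tests have the same power at $\theta$ and $-\theta$. Moreover, the pairs $(\theta,g(t))$ and $(-\theta,g(-t))$ define the same distribution. For arbitrary sequences $g_n\in\mathcal G_C$, $\theta_n\in\Sp$ and $A_n\ge1$, we may thus assume that $\rho_n\ge0$ and $\omega_n\le\pi/2$. Along a subsequence, one of the following three cases holds.

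\emph{Case 1: $\rho_n$ is bounded.} We will need this case only when $A_n\to\infty$. Then $T_n^{A_n}=W_n$ with probability tending to one, and $\hat c_n\to\chi^2_{q,1-\alpha}$ by Lemma~\ref{lemcrit}. Along a further subsequence, $Z_n$ has a non-degenerate normal limit and $n^{-1}\sum_i(1-u_i^2)$ converges to a positive constant. So $W_n$ has a continuous limit law, and $\E|\phi_n^{A_n}-\phi_n^W|\to0$.

\emph{Case 2: $\rho_n\to\infty$ and $\omega_n>\rho_n^{-1/3}$.} By (\ref{basic}), $\|\Pi Z_n\|\ge(2/\pi)\rho_n^{2/3}-\OP(1)$ and $|U_n|\le\rho_n+\OP(1)$. Since $W_n\ge(q/p)\|\Pi Z_n\|^2$,
\[
T_n^{A_n}\ge W_n/\max(1,|U_n|)\to\infty
\]
in probability. As $\hat c_n\le2q/\alpha$, we get $\E[\phi_n^{A_n}]\to1$.

\emph{Case 3: $\rho_n\to\infty$ and $\omega_n\le\rho_n^{-1/3}$.} Here $U_n/\rho_n\to1$ in probability, so $\hat c_n\to\chi^2_{q,1-\alpha}$ by Lemma~\ref{lemcrit}. Let $K_n$ be an integer nearest to $\log\rho_n$. With probability tending to one, $U_n$ lies in one of the disjoint intervals
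\[
(0,A_n],\qquad(A_n,\infty)\cap(e^{K_n-1},e^{K_n}],\qquad(A_n,\infty)\cap(e^{K_n},e^{K_n+1}].
\]
On these, $T_n^{A_n}\ge T_{n,K}$ with $K=1$, $K_n$ and $K_n+1$, respectively. Lemma~\ref{lemkey} and the monotonicity of $\mu_{n,K}$ in $K$ give
\begin{equation}\label{low}
\E[\phi_n^{A_n}]\ge\Prob[U_n\le A_n]\,\beta(\mu_{n,1})+\Prob[U_n>A_n]\,\beta(\mu_{n,K_n})+o(1)\ge\beta(\mu_{n,1})+o(1).
\end{equation}
The same lemma gives $\E[\phi_n^W]=\beta(\mu_{n,1})+o(1)$.

\emph{Proof of (iii).} If $A_n\to\infty$, then $\liminf_n(\E[\phi_n^{A_n}]-\E[\phi_n^W])\ge0$ in all three cases. Since $(g_n)$ and $(\theta_n)$ were arbitrary, (\ref{dom}) holds with $\varepsilon=0$. If the statement for fixed $A$ failed, there would be $\varepsilon>0$, indices $n_1<n_2<\cdots$ and thresholds $A_{n_j}\to\infty$ for which the double infimum is below $-\varepsilon$. This contradicts what was just proved.

\emph{Proof of (ii).} Now $\rho_n\sim\xi\sqrt n\eta_n\to\infty$. Take any $(\theta_n)$ with $\sin\omega_n\ge r\nu_n$. In Case~2, the power tends to one. In Case~3, $\Prob[U_n>A_n]\to1$ and $K_n\to\infty$. For every fixed $K$, (\ref{low}) then yields
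\[
\E[\phi_n^{A_n}]\ge\beta\big(r^2\,\mathcal I_K(g_n)/(q\eta_n^2)\big)+o(1).
\]
Since $h_n\to h$ and $g_n\to g_*$ in $L^2(\sigma_1)$, (\ref{IK}) shows that $\mathcal I_K(g_n)/\eta_n^2$ converges to
\[
J_K:=\max_{\gamma\in\R^K}\Big\{2\sum_{k\le K}\gamma_k\sqrt{\lambda_k}\langle h,P_k\rangle-\int w_\gamma^2\,g_*\,(1-t^2)\,d\sigma_1\Big\},\qquad w_\gamma:=\sum_{k\le K}\gamma_kQ_k .
\]
If $h\in H^1$, the first sum equals $\int w_\gamma h'(1-t^2)\,d\sigma_1$. Hence
\[
J_K=J-\min_\gamma\int(w_\gamma-h'/g_*)^2g_*(1-t^2)\,d\sigma_1\to J\qquad\text{as }K\to\infty,
\]
because the $Q_k$ form a basis and $g_*\in\mathcal G_C$. If $h\notin H^1$, then $J_K\ge C^{-1}\sum_{k\le K}\lambda_k\langle h,P_k\rangle^2\to\infty$. This proves the lower bound.

For the upper bound, consider the locations $(1-r^2\nu_n^2)^{1/2}\theta_0+\nu_n\tau$, with $\tau\perp\theta_0$ and $\|\tau\|=r$. Pass to a subsequence along which $(\phi_n,\Delta_n)$ converges in distribution under $\Prob^{(n)}_{\theta_0,g_n}$. By Theorem~\ref{thLAN}(i) and Le Cam's third lemma, the power at these locations converges, for each $\tau$, to that of one level-$\alpha$ test in the experiment $\mathcal N_p(\Gamma\tau,\Gamma)$, where $\Gamma=(J/q)\Pi$. Average over $\tau$ uniformly and use dominated convergence. The averaged likelihood ratio in the limit experiment is increasing in the norm of the observation. The Neyman--Pearson lemma therefore bounds the limiting average power by $\beta(Jr^2/q)$.
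\end{proof}

\begin{proof}[Proof of Theorem~\ref{thimposs}]
By Theorem~\ref{thcont}(iii), $\epsilon_n:=\E_0|\phi_n-\phi_n^W|+1/n\to0$. For large $n$, define $\eta_n^*$ by $n(\eta_n^*)^2=(\log(1/\epsilon_n))^{1/2}$. This quantity diverges and is at most $(\log n)^{1/2}$, so $\eta_n^*\to0$. For any $(g_n)$ with rate $\eta_n^*$, the Cauchy--Schwarz inequality and (\ref{second}) give
\[
\sup_\theta\E_{\theta,g_n}|\phi_n-\phi_n^W|\le\epsilon_n^{1/2}\exp\Big(\tfrac12\langle h_n,h_n\rangle\big(\log(1/\epsilon_n)\big)^{1/2}\Big).
\]
The right-hand side tends to zero because $\langle h_n,h_n\rangle$ is bounded.
\end{proof}

\end{document}
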